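# Exact Global Optimality of Recursive Actor-Critic Beyond the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for actor-critic (AC) methods on continuous spaces are best understood for the linear quadratic regulator (LQR), whose critic has a known finite parameterization. Without such structure one can plan with a simulator, but the known bounds on the work per decision grow at least polynomially in $1/\epsilon$. We remove this dependence for entropy-regularized control. For arbitrary state and action spaces, stochastic dynamics and bounded costs, an actor and a critic that call each other recursively draw an action from *exactly* the optimal policy in finite expected time. Given a rough critic with error of the order of the temperature, the time is quasi-polynomial in the horizon $H$. It is polynomial if the error is smaller by any fixed power of $H$. We then treat linear systems with any smooth strongly convex cost, on unbounded spaces and under the average-cost criterion. At fixed conditioning, and with no initial critic, an $\epsilon$-optimal stabilizing policy can be run in time per step polynomial in the dimension and in $\log(1/\epsilon)$.

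## 1 Introduction

Actor-critic methods improve a randomized policy using an estimate of its Q-function. Their theory in continuous control has grown around LQR. Yang et al. (2019) analyzed a double-loop method. Chen, Duan, Liang and Zhao (2023) gave an $\mathcal O(\epsilon^{-2.5})$ sample bound for single-sample two-timescale AC, assuming that the iterates remain bounded and stabilizing. Later bounds include $\mathcal O(\epsilon^{-2})$ for a single timescale (Chen, Duan and Zhao 2024) and $\tilde{\mathcal O}(\epsilon^{-1})$ for a double loop (Ju, Kotsalis and Lan 2022).

These works use LQR as a testbed for general continuous control, but their proofs need a quadratic Q-function and a linear optimal policy. Both properties are lost once the cost contains even a soft state constraint.

One way around parameterization is to compute each action on demand from a simulator. Existing planners estimate optimal values and act on the estimates (Table 1). Estimating even a single mean to accuracy $\epsilon$ takes $\Omega(\epsilon^{-2})$ samples, so polynomial dependence on $1/\epsilon$ looks unavoidable. A controller, however, only needs to *sample* its action. This leads to our question: *can an actor follow the globally optimal policy exactly, on general continuous spaces, when its critic only ever sees finitely many samples?*

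We answer it affirmatively for the entropy-regularized objective of soft actor-critic (Haarnoja et al. 2018).

| Reference | Problem | Output | Dependence on $\epsilon$ |
|---|---|---|---|
| Kearns et al. (2002) | Finite actions | Approximate action | Quasi-polynomial in $1/\epsilon$ |
| Beck et al. (2023) | Finite actions | Approximate value | $\mathrm{poly}(1/\epsilon)$ |
| Grill et al. (2019) | Finite actions, regularized | Approximate value | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Meunier et al. (2025) | General spaces, regularized | Approximate value | $\mathrm{poly}(1/\epsilon)$ |
| Theorem 6 | General spaces, regularized | Exactly optimal action law | None |
| Theorem 8 | Convex regulator, regularized | $\epsilon$-optimal action law | $\mathrm{polylog}(1/\epsilon)$ |

Table 1: Work per query of planners for general state spaces.

### Main Contribution

- **Exact optimality.** For every discounted problem with bounded costs, we sample the optimal regularized policy without error. The expected work does not depend on the sizes of the state and action spaces. No convexity, mixing or realizability is assumed.

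- **Repair of a rough critic.** Measure errors in units of the temperature. Acting on a critic with error $\eta\le1$ can lose order $H\eta^2$. We remove this loss entirely, in time quasi-polynomial in $H$ for constant $\eta$ and polynomial for $\eta=H^{-\beta}$. The key estimate is that soft policy iteration converges quadratically in a region whose radius does not depend on $H$.

- **High accuracy on unbounded spaces.** For convex regulators we construct the rough critic in time polynomial in the dimension. The resulting controller competes with all nonlinear, history-dependent policies, and we prove that it is stabilizing.

### Related Work

**Planning with a simulator.** The closest planner is that of Grill et al. (2019), which linearizes the soft Bellman operator around a coarse estimate to limit branching. Dam (2026) develops a second-order version. Meunier et al. (2025) handle continuous actions by multilevel Monte Carlo. These methods approximate values. For deterministic transitions, the backtracking walk of Sinclair and Jerrum (1989) repairs a rough value function in polynomial time, as shown by Rohatgi et al. (2025). That walk relies on the Bellman equation being linear in $e^{-V}$, which fails for stochastic transitions.

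**Exact simulation.** Dughmi et al. (2017) sample a Gibbs distribution over finitely many noisy costs, which is the one-step case of our problem. Our acceptance step is the Poisson coin used by Beskos et al. (2006). Chen, Chewi, Daskalakis and Rakhlin (2026) use this device for high-accuracy log-concave sampling. Subcritical recursion appears in the spin-system sampler of Anand and Jerrum (2022).

**Policy iteration.** Cen et al. (2022) proved local quadratic convergence of soft policy iteration with horizon-dependent constants. Our proof resembles the martingale estimates for quadratic backward equations (Tevzadze 2008). We also use reward shaping (Ng et al. 1999), shortened discounted lookahead (Efroni et al. 2018) and discount annealing (Perdomo et al. 2021).

**Convex control.** Efficient online methods for convex costs typically compete with linear controllers (Cassel et al. 2022). Shin et al. (2022) prove that truncating the horizon costs exponentially little in stochastic linear-quadratic problems, but their scenario tree grows exponentially with the horizon. Zhang and Jaillet (2025) evaluate policy-space iterations lazily. Our rough critic combines lazy evaluation with the multilevel Picard scheme of E et al. (2021) and Beck et al. (2023).

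**Notation.** For vectors and matrices, $\|\cdot\|$ is the Euclidean and spectral norm. For a policy $\pi$ and a transition kernel $P$, we write $\pi f(x)=\int f(x,u)\,\pi(du|x)$ and $Pv(x,u)=\int v(x')\,P(dx'|x,u)$. Divergences between policies are functions of the state. *Work* counts oracle calls, real arithmetic operations and standard random draws. Every call to a routine uses fresh randomness. We use Wald's bound freely: $n$ expected calls, each of conditional expected work at most $T$, take expected work at most $nT$.

## 2 Preliminaries

### Regularized Actor-Critic

Let the state and action spaces be standard Borel. Fix a bounded cost $c$, a reference policy $\mu$ and a discount $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. The objective is to minimize

$$\mathbb E\sum_{t\ge0}\gamma^t\big[c(x_t,u_t)+\tau\,\mathrm{KL}(\pi\|\mu)(x_t)\big].$$

We measure costs in units of the temperature, so $\tau=1$. A critic $Q$ defines a soft value and an actor:

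$$\mathcal VQ=-\log \mu e^{-Q},\qquad \pi_Q(du|x)=e^{\mathcal VQ(x)-Q(x,u)}\mu(du|x).$$

Every policy $\pi$ satisfies

$$\pi Q+\mathrm{KL}(\pi\|\mu)=\mathcal VQ+\mathrm{KL}(\pi\|\pi_Q).\tag{1}$$

The map $\mathcal V$ is monotone and nonexpansive in $\|\cdot\|_\infty$. The optimal policy is $\pi^*=\pi_{Q^*}$, where $Q^*$ is the unique bounded solution of $Q^*=c+\gamma P\mathcal VQ^*$.

**Lemma 1.** *For bounded $Q$ and $\Delta$,*

$$\mathcal V(Q+\Delta)-\mathcal VQ=-\log\pi_Qe^{-\Delta}=\int_0^1\pi_{Q+s\Delta}\Delta\,ds.\tag{2}$$

*Moreover, the problem with reference policy $\pi_Q$ and cost $c+\gamma P\mathcal VQ-Q$ has optimal Q-function $Q^*-Q$ and optimal policy $\pi^*$.*

We call this the problem *shaped by $Q$*. Its cost is the expected temporal difference (TD) error of $Q$.

### The Convex Regulator Problem

Let $x_t\in\mathbb R^d$, $u_t\in\mathbb R^k$ and $\mu=\mathcal N(0,I_k)$. For a convex cost $c$ and i.i.d. noise $w_t$, consider

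$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big[c(x_t,u_t)+\mathrm{KL}(\pi\|\mu)\big].\tag{3}$$

Let $J^*$ be the infimum over all history-dependent policies. For quadratic $c$, this is LQR with a linear-Gaussian optimal policy. In general, the optimal policy is neither linear nor Gaussian.

## 3 Recursive Actor-Critic

An *estimator of $f$ with range $b$* is a randomized routine whose output lies in $[-b,b]$ and has mean exactly $f$ at the queried point. An estimator is enough to sample a Gibbs policy.

> **Tilt**$(x,s)$, given a proposal policy $\nu$, an estimator of $f$ with range $b$, and $s\in[0,1]$
>
> 1. Draw $u\sim\nu(\cdot|x)$ and $m\sim\mathrm{Poisson}(2sb)$.
> 2. Call the estimator $m$ times at $(x,u)$, obtaining $Y_1,\dots,Y_m$.
> 3. Return $u$ with probability $\prod_{i\le m}\frac{b-Y_i}{2b}$. Otherwise go to Line 1.

**Lemma 2.** *The output of Tilt has law proportional to $e^{-sf(x,u)}\nu(du|x)$. In expectation it uses at most $e^{2b}$ proposals and $2be^{2b}$ estimator calls.*

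When $b$ is small, the actor rarely consults the critic. The next lemma reduces the range of an estimator without introducing bias.

**Lemma 3.** *Suppose that $\|f\|_\infty\le b$ for a known $b$. An estimator of $f$ with range $D$ yields one with range $2b$, using $\mathcal O(1+D^2/b^2)$ expected calls.*

Now suppose the cost has an estimator $\hat c$ with range $1/(8H^2)$. Shaping and Lemma 3 will bring every problem into this form.

> **Algorithm 1** Recursive Actor-Critic
>
> **Actor**$(x,s)$: run Tilt$(x,s)$ with proposal $\mu$, estimator Critic, and $b=1/(8H)$.
>
> **Critic**$(x,u)$:
>
> 1. With probability $1-\gamma$, return $H\hat c(x,u)$.
> 2. Otherwise draw $x'\sim P(\cdot|x,u)$ and $s\sim\mathrm{Unif}[0,1]$.
> 3. Set $u'=\mathrm{Actor}(x',s)$ and return $\mathrm{Critic}(x',u')$.
>
> **To act at $x$:** return $\mathrm{Actor}(x,1)$.

By (2), the random tilt $s$ turns the nonlinear soft Bellman backup into an ordinary expectation.

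There is also a version for undiscounted problems with $H$ stages and stage-dependent costs and reference policies. With $h$ stages remaining, the critic returns
$$\hat c_h(x,u)+\mathrm{Critic}_{h-1}\big(x',\mathrm{Actor}_{h-1}(x',s)\big),$$
where the second term is omitted for $h=1$.

**Proposition 4.** *In both versions, Algorithm 1 terminates almost surely, has expected work $\mathcal O(H)$, and returns an exact sample from the optimal policy.*

## 4 Main Theory

An *implementation* of $Q$ consists of estimators of $Q$ and $\mathcal VQ$ and a sampler for $\pi_Q$.

**Assumption 5.** *We can sample $P(\cdot|x,u)$ at any pair. We have an estimator of $c$ and an implementation of some $\hat Q$, all with range $D\ge2$. The bound $\|\hat Q-Q^*\|_\infty\le\eta$ holds for a known $\eta\in(0,D]$.*

For instance, an actor $\hat\pi$ with a bounded, computable log-density ratio and a state-value critic $\hat V$ implement $\hat Q=\hat V-\log(d\hat\pi/d\mu)$. The choice $\hat Q=0$ requires only a sampler for $\mu$.

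**Theorem 6.** *Under Assumption 5, there is an algorithm that, given any state $x$, returns an action with law exactly $\pi^*(\cdot|x)$. Its expected work is at most*

$$(HD)^{\mathcal O(n)},\qquad n=1+\frac{\log H}{\log(1+1/\eta)},$$

*where the implied constant is absolute.*

Calling this algorithm at each visited state gives a controller with zero optimality gap. The bound has three notable regimes:

- If $\eta\le H^{-\beta}$, the work is $(HD)^{\mathcal O(1+1/\beta)}$.
- If $\eta=\mathcal O(1)$, the work is $(HD)^{\mathcal O(\log H)}$.
- For costs in $[0,1]$ at temperature $\tau\le1$ and no initial critic, take $\hat Q=0$ and $\eta=D=H/\tau$. The work is $\exp\big(\mathcal O(\frac H\tau\log^2\frac H\tau)\big)$.

For regulators, the cost is unbounded and grows with the dimension. Convexity lets us construct a suitable critic efficiently.

**Assumption 7.** *There are known $\kappa\ge2$ and $S\ge d+k$ such that:*

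1. *$\|B\|\le\kappa$ and $\|A^t\|\le\kappa(1-1/\kappa)^t$ for all $t\ge0$.*
2. *$c$ is $\kappa^{-1}$-strongly convex with $\kappa$-Lipschitz gradient, $c(0)=0$ and $\|\nabla c(0)\|^2\le S$.*
3. *$\mathbb Ew=0$ and $\mathbb Ee^{\|w\|^2/S}\le2$.*

*We know $A$ and $B$, can evaluate $c$ and $\nabla c$, and can sample $w$.*

The noise may be non-Gaussian or degenerate. An unstable plant with a known stabilizing gain $K_0$ is covered by writing $u=-K_0x+v$ and regularizing the law of $v$. Temperature $\tau\le1$ with reference $\mathcal N(0,\tau I)$ is covered by rescaling, which replaces $S$ by $S/\tau$.

**Theorem 8.** *Under Assumption 7, problem (3) has an optimal stationary policy $\pi^*$. There is $C=C(\kappa)$ such that, for every $\epsilon\in(0,1/3)$, an algorithm implements a stationary policy $\tilde\pi$ with*

$$\sup_x\mathrm{KL}(\tilde\pi\|\pi^*)(x)\le\epsilon,\qquad J(\tilde\pi)\le J^*+\epsilon,\qquad\sup_t\mathbb E\|x_t\|^2\le C(\|x_0\|^2+S).$$

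*At every step of the closed loop, its expected work is at most*

$$\big((\|x_0\|^2+S)\log(1/\epsilon)\big)^{C}.$$

**Proof Sketch:**

1. *Solve problems with small costs.* A critic rollout makes about $H$ actor calls, and each starts $\mathcal O(b)$ new rollouts. For $b=1/(8H)$ the recursion dies out. The mean of the critic then solves the optimal Bellman equation.
2. *Make the costs small.* We alternate soft policy iteration with increases of the discount. After $\mathcal O(n)$ steps the TD error is $\mathcal O(H^{-2})$. Each step is implemented without bias and multiplies the work by a polynomial factor.
3. *Construct the critic for regulators.* Horizon $N=\mathcal O(\log(S/\epsilon))$ suffices at typical states, so the critic needs only accuracy of order $N^{-2}$. A multilevel evaluation of a two-timescale iteration provides this. Algorithm 1 removes the remaining error, up to exponentially rare events.

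## 5 Examples

We report no experiments. Two analytic examples delimit Theorem 6. In both, $\mu$ is uniform and every action leads to a cost-free absorbing state.

**Example 1 (acting is easier than evaluating).** Take two actions, with costs $0$ and $\mathrm{Bernoulli}(\theta)$. The optimal policy selects the second with probability $1/(1+e^\theta)$. Estimating this probability to accuracy $\epsilon$ takes $\Omega(\epsilon^{-2})$ samples. Tilt samples the policy exactly with $\mathcal O(1)$ expected samples.

**Example 2 (exponential dependence on $\eta$ is necessary).** Take $K=\lfloor e^\eta\rfloor$ actions. One action, chosen uniformly at random, costs $0$, and the others cost $\eta$. The critic $\hat Q=0$ has error at most $\eta$, and $\pi^*$ selects the free action with probability at least $1/2$.

An algorithm with $m$ expected queries exceeds $4m$ queries with probability at most $1/4$. It outputs the free action within $4m$ queries with probability at most $(4m+1)/K$. Hence $m\ge K/16-1/4$. For $\eta\ge1$, Theorem 6 gives $\exp(\mathcal O(\eta\log H\log(HD)))$, which matches up to logarithmic factors in the exponent.

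## 6 Conclusion and Discussion

In regularized control, the accuracy of the actor need not be limited by the accuracy of the critic. A rough critic, corrected by occasional recursive rollouts, supports exactly optimal behavior on general spaces and high-accuracy control of convex regulators.

These are planning results at positive temperature. They use fresh simulations at every decision, so they do not lower the number of observations needed to learn an unknown plant from one trajectory. Theorem 8 uses the system matrices, and its exponent depends on $\kappa$. We have not optimized the exponents and make no claim of practical efficiency. It remains open whether constant critic error permits work polynomial in $H$ under stochastic transitions.

## A Proof of Main Theorems

### A.1 Exact Optimality on General Spaces

For a discount $\lambda\in[0,1)$, let $Q^*_\lambda$ be the optimal Q-function. For a policy $\pi$, define
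$$Q^\pi_\lambda=c+\lambda PV^\pi_\lambda,\qquad V^\pi_\lambda=\pi Q^\pi_\lambda+\mathrm{KL}(\pi\|\mu).$$
One step of soft policy iteration is $\mathcal N_\lambda Q=Q^{\pi_Q}_\lambda$. By (1),

$$\mathcal N_\lambda Q-Q=\sum_{t\ge0}(\lambda P\pi_Q)^t\,(c+\lambda P\mathcal VQ-Q).\tag{4}$$

Call a bounded $Q$ a *$\lambda$-supersolution* if $Q\ge c+\lambda P\mathcal VQ$. By monotonicity, this implies $Q\ge Q^*_\lambda$. By (1), every $\mathcal N_\lambda Q$ is a $\lambda$-supersolution.

**Lemma 9 (horizon-free quadratic convergence).** *If $Q$ is a $\lambda$-supersolution and $\|Q-Q^*_\lambda\|_\infty\le a\le1$, then*

$$\|\mathcal N_\lambda Q-Q^*_\lambda\|_\infty\le a^2,\qquad\|V^{\pi_Q}_\lambda-\mathcal VQ^*_\lambda\|_\infty\le2a^2.$$

**Proof of Theorem 6:**

Pass to the problem shaped by $\hat Q$, keeping the names $c$, $\mu$ and $Q^*$. Now $\|Q^*\|_\infty\le\eta$, we can sample $\mu$, and $c$ has an estimator with range $3D$.

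*Step 1: changing the discount.* For $\lambda\le\gamma$,

$$Q^*_\lambda-Q^*=\lambda P(\mathcal VQ^*_\lambda-\mathcal VQ^*)-(\gamma-\lambda)P\mathcal VQ^*.$$

Hence $\|Q^*_\lambda-Q^*\|_\infty\le\frac{\gamma-\lambda}{1-\lambda}\eta\le\eta$, and $\|Q^*_\lambda\|_\infty\le2\eta$. If $\lambda\le\lambda'\le\gamma$ and $\frac{\lambda'-\lambda}{1-\lambda'}\le r$, subtracting Bellman equations in the same way gives

$$\|Q^*_{\lambda'}-Q^*_\lambda\|_\infty\le2\eta r,\qquad\|Q^\pi_{\lambda'}-Q^\pi_\lambda\|_\infty\le r\|V^\pi_\lambda\|_\infty.\tag{5}$$

*Step 2: a short sequence of critics.* Set

$$a=\min\{\tfrac12,\sqrt\eta\},\qquad r=\frac a{12\eta},\qquad\lambda_j=\min\{\gamma,\,1-(1+r)^{-j}\}.$$

Let $Q_{-1}=0$ and $Q_j=\mathcal N_{\lambda_j}Q_{j-1}$ for $j\ge0$. We claim that $0\le Q_j-Q^*_{\lambda_j}\le a$ for all $j\ge0$.

The lower bound holds because $Q_j$ is a supersolution. Since $\lambda_0=0$, we have $Q_0=c=Q_0^*$. If the claim holds at $j$, then Lemma 9 and (5), applied to $\pi=\pi_{Q_j}$, give

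$$\|Q_{j+1}-Q^*_{\lambda_{j+1}}\|_\infty\le r(2\eta+2a^2)+a^2+2\eta r\le a^2+6\eta r\le a.$$

This proves the claim. It also shows that $\|Q_j-Q_{j-1}\|_\infty\le a+2\eta r\le1$ for $j\ge1$.

Our parameters satisfy
$$\log(1+r)\ge\tfrac1{24}\log(1+1/\eta),\qquad\log(1/a)\ge\max\{\log2,\ \tfrac13\log(1+1/\eta)\}.$$
Thus $\lambda_j=\gamma$ after $\mathcal O(n)$ steps, and each later step squares the error. For some $\ell=\mathcal O(n)$ we obtain $\|Q_\ell-Q^*\|_\infty\le1/(32H^2)$.

*Step 3: implementing the sequence.* The function $Q_{-1}=0$ has a trivial implementation. Suppose that $Q_{j-1}$ has one with range $G$, and put $\Delta=Q_j-Q_{j-1}$.

To estimate $\Delta(x,u)$, start from $(x,u)$ and follow $\pi_{Q_{j-1}}$ for $t$ steps, where $t\ge0$ has probability $(1-\lambda_j)\lambda_j^t$. At the last pair, estimate $c+\lambda_jP\mathcal VQ_{j-1}-Q_{j-1}$ from one transition, and divide by $1-\lambda_j$. By (4), this is an estimator of $\Delta$ with range $H(3D+2G)$. It makes $\mathcal O(H)$ expected calls.

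We have $\|\Delta\|_\infty\le b_j$, where $b_0=1+2\eta$ and $b_j=1$ for $j\ge1$. Reduce the range to $2b_j$ by Lemma 3. We then implement $Q_j$ as follows:

- Tilt with proposal $\pi_{Q_{j-1}}$ samples $\pi_{Q_{j-1}+s\Delta}$. Taking $s=1$ samples $\pi_{Q_j}$.
- Adding the estimators of $Q_{j-1}$ and $\Delta$ estimates $Q_j$.
- To estimate $\mathcal VQ_j(x)$, draw $s$ uniformly and $u\sim\pi_{Q_{j-1}+s\Delta}(\cdot|x)$. Add the estimators of $\mathcal VQ_{j-1}(x)$ and $\Delta(x,u)$. The mean is correct by (2).

The range grows by $2b_j$. Since $n\le1+(1+\eta)\log H$, all ranges remain $(HD)^{\mathcal O(1)}$. Each step therefore multiplies the expected work by $(HD)^{\mathcal O(1)}$. Step $j=0$ has an additional factor $e^{\mathcal O(\eta)}$, which is $2^{\mathcal O(n)}$ because $n\ge\eta\log2$. Thus $Q_\ell$ is implemented with expected work $(HD)^{\mathcal O(n)}$.

*Step 4: removing the error.* The problem shaped by $Q_\ell$ has costs bounded by $1/(16H^2)$. Lemma 3 gives a cost estimator with range $1/(8H^2)$, at one more polynomial factor. By Proposition 4 and Lemma 1, Algorithm 1 then samples $\pi^*$ exactly. ∎

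### A.2 High Accuracy for Convex Regulators

From now on, $C$ denotes a sufficiently large constant depending only on $\kappa$, which may change between occurrences. The degrees of polynomial bounds also depend only on $\kappa$. Write $X=X(x)=\|x\|^2+S$. Define the finite-horizon quantities by $V_0=0$ and

$$Q_h=c+PV_{h-1},\qquad V_h=\mathcal VQ_h,\qquad\pi_h=\pi_{Q_h}.$$

**Proposition 10.** *The limit $V_\infty=\lim_h(V_h-V_h(0))$ exists. Put $Q_\infty=c+PV_\infty$ and $\pi^*=\pi_\infty=\pi_{Q_\infty}$. Then $\mathcal VQ_\infty=V_\infty+J^*$, and $\pi^*$ is optimal. For $1\le h\le\infty$:*

*(a) $V_h$ is $\kappa^{-1}$-strongly convex, $\nabla V_h$ is $C$-Lipschitz, and $\|\nabla V_h(x)\|^2\le CX$. For finite $h$, $|V_h(x)|\le ChX$.*

*(b) For $s\in[0,1]$, the Lebesgue density of $\pi_{sQ_h}$ satisfies*
$$-C(\|u\|^2+X)\le\log\pi_{sQ_h}(u|x)\le CX-\|u\|^2/4.$$

*(c) $\mathrm{KL}(\pi_h\|\pi^*)(x)\le Ce^{-h/C}X$.*

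Let $\mathcal A_h=(Q_h-\mathcal VQ_h)_+$. Since $\pi_he^{Q_h-\mathcal VQ_h}=1$, Markov's inequality gives

$$\pi_h(\mathcal A_h>r\mid x)\le e^{-r}.\tag{6}$$

**Lemma 11 (drift).** *For a suitable $C_0=C_0(\kappa)$ and $1\le h\le\infty$, the function $\Lambda_h=V_h-V_h(0)+C_0S$ satisfies $X/C\le\Lambda_h\le CX$. For all $x,u,w$, we have $\|u\|^2\le C(X+\mathcal A_h(x,u))$. If $h\ge2$, then also*

$$\Lambda_{h-1}(Ax+Bu+w)\le(1-1/C)\Lambda_h(x)+C\big(S+\|w\|^2+\mathcal A_h(x,u)\big).$$

**Proposition 12 (rough critic).** *For finite $h$, $z=(x,u)$ and $\eta,\delta\in(0,1/3)$, one can estimate $Q_h(z)$ within $\eta$, with probability at least $1-\delta$, in expected work $(h(\|z\|^2+S)/\eta)^C\log(1/\delta)$.*

**Lemma 13 (proposals).** *Suppose that $\|\hat Q_h-Q_h\|_\infty\le1$ and $s\in[0,1]$. Run lazy random-walk Metropolis for $\pi_{s\hat Q_h}(\cdot|x)$, started uniformly on $[0,1]^k$, with increments $\mathcal N(0,(Ck)^{-1}I)$. Its total variation error is at most $\delta$ after $Ck(X+\log(1/\delta))$ steps.*

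**Proof of Theorem 8:**

Fix a state $x$ and a small $\delta>0$. Set

$$N=\lceil C\log(X/\delta)\rceil,\qquad\eta=\frac1{32N^2},\qquad R=C\big(X+S\log(1/\delta)\big).$$

By Proposition 10(c) and Pinsker's inequality, $\mathrm{TV}(\pi_N,\pi^*)(x)\le\delta$.

*Step 1: a uniformly accurate critic.* Given $1\le h\le N$ and $z$, round $z$ to the lattice $j^{-1}\mathbb Z^{d+k}$, where $j=\lceil C(\|z\|^2+S)/\eta\rceil$. By Proposition 10(a), rounding changes $Q_h$ by at most $\eta/2$.

Encode $h$, $j$ and the lattice point as a binary key of length $\ell$. Define $\hat Q_h(z)$ by applying Proposition 12 at the lattice point, with accuracy $\eta/2$ and failure probability $\delta4^{-\ell}$. Each key is evaluated on first use and then stored. This is equivalent to drawing the whole table in advance.

A union bound over the keys shows that, with probability at least $1-\delta$,

$$\|\hat Q_h-Q_h\|_\infty\le\eta\quad\text{for all }1\le h\le N.\tag{7}$$

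An evaluation takes expected work polynomial in $\|z\|$, $S$, $N$ and $\log(1/\delta)$.

*Step 2: an ideal run.* Condition on a table satisfying (7), and put $\hat Q_0=0$. The shaped problem has reference policies $\pi_{\hat Q_h}$ and costs
$$\Delta_h=c+P\mathcal V\hat Q_{h-1}-\hat Q_h,\qquad|\Delta_h|\le2\eta.$$
Consider the $N$-stage version of Algorithm 1 with exact proposals and a $\{\pm4\eta\}$-valued cost estimator of mean $\Delta_h$. Since $4\eta=1/(8N^2)$, it samples $\pi_N(\cdot|x)$ exactly, using $\mathcal O(N)$ expected draws.

The density of $\pi_{\hat Q_h}$ is at most $e^{2\eta}$ times that of $\pi_h$. By (6), each proposal has $\mathcal A_h>\log(1/\delta)$ with probability at most $2\delta$. Each transition has $\|w\|^2>S\log(1/\delta)$ with probability at most $2\delta$. So, with probability $1-\mathcal O(N\delta)$, neither event occurs anywhere in the run.

Every pair visited by the recursion ends a path from $x$ whose actions are proposals. By Lemma 11, all visited states and actions then have squared norm at most $R$.

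*Step 3: the actual run.* Generate proposals by Lemma 13. If the recursion visits a state or action of squared norm above $R$, stop and output $0$. To estimate the cost at a visited pair $z$, average $m$ independent copies of

$$Y=c(z)+\hat Q_{h-1}(x',u')-\hat Q_h(z),$$

where $x'\sim P(\cdot|z)$, $s\sim\mathrm{Unif}[0,1]$ and $u'\sim\pi_{s\hat Q_{h-1}}(\cdot|x')$. Clip the average to $[-4\eta,4\eta]$. Then round it randomly to $\pm4\eta$, preserving its mean.

With exact draws of $u'$, (2) gives $\mathbb EY=\Delta_h(z)$. Proposition 10 gives
$$|Y|\le CN(R+\|w\|^2+\|u'\|^2),\qquad\mathbb E[e^{\|u'\|^2/8}\mid x']\le e^{CX(x')}.$$
Hence $Y$ has subexponential norm at most $CNR$. By Bernstein's inequality, a polynomial $m$ makes the clipping bias at most $\eta\delta$. Draw each $u'$ by Lemma 13 with error $\delta/m$. Each actual call is then within $2\delta$ in total variation of its ideal counterpart.

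Coupling the runs call by call, and including the failure of (7), shows that the output law $\nu$ satisfies

$$e:=\mathrm{TV}(\nu,\pi^*(\cdot|x))\le CN\delta,\qquad\nu(\|u\|^2\le R)=1.$$

For every table, accurate or not, the actual cost estimator has range $4\eta$. Proposition 4 therefore bounds the expected number of calls by $\mathcal O(N)$. The norms of Metropolis queries are bounded by $\sqrt k$ plus the sum of the increment norms, so their moments of any fixed order are polynomial. The total expected work is $(X\log(1/\delta))^C$.

*Step 4: relative entropy.* Add independent $\mathcal N(0,\delta^2I)$ noise to the output, and call the new law $\tilde\nu$. Write $\nu=(1-e)\nu_1+e\nu_2$, where $(1-e)\nu_1\le\pi^*$. Then $(1-e)\mathrm{KL}(\nu_1\|\pi^*)\le e$.

The added noise does not decrease differential entropy. By smoothness, it increases the mean of $-\log\pi^*$ by at most $Ck\delta^2$. The smoothed $\nu_2$ has entropy at least $k\log\delta$, and its mean of $-\log\pi^*$ is at most $CR$ by Proposition 10(b). Convexity of relative entropy gives

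$$\mathrm{KL}(\tilde\nu\|\pi^*)\le e+Ck\delta^2+Ce\big(R+k\log(1/\delta)\big)\le CNR\delta.$$

For $\epsilon'\in(0,1/3)$, take $\delta=(\epsilon'/(CX))^2$. The divergence is then at most $\epsilon'$, and the expected work is at most $(X\log(1/\epsilon'))^{C_1}$ for an integer $C_1=C_1(\kappa)$.

*Step 5: the closed loop.* Put $q=2C_1$. Define $\tilde\pi(\cdot|x)=\tilde\nu$, using $\epsilon'=(\epsilon/X)^{8q}\le\epsilon$. By (1),

$$\tilde\pi c+\mathrm{KL}(\tilde\pi\|\mu)+\tilde\pi PV_\infty\le V_\infty+J^*+\epsilon.$$

Since $V_\infty$ is bounded below, telescoping gives $J(\tilde\pi)\le J^*+\epsilon$.

Proposition 10(b) implies $\mathcal A_\infty\le C(\|u\|^2+X)$. Using (6), Cauchy–Schwarz, Pinsker's inequality and $R\le CX\log(X/\epsilon)$, we get

$$\tilde\pi\mathcal A_\infty^q\le\pi^*\mathcal A_\infty^q+\mathrm{TV}(\tilde\pi,\pi^*)^{1/2}\big(\tilde\pi\mathcal A_\infty^{2q}\big)^{1/2}\le q!+C(\epsilon/X)^{2q}R^q\le C.$$

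Lemma 11 and Minkowski's inequality now give

$$\|\Lambda_\infty(x_{t+1})\|_{L^q}\le(1-1/C)\|\Lambda_\infty(x_t)\|_{L^q}+CS.$$

Thus $\sup_t\|X(x_t)\|_{L^q}\le CX(x_0)$, which proves stability. The conditional expected work at $x_t$ is at most $CX(x_t)^q\log^{C_1}(1/\epsilon)$. Taking expectations finishes the proof. ∎

## B Proof of Propositions

**Proof of Proposition 4:**

Consider first the discounted version. Let $\mathrm{Critic}^{(0)}$ return $0$, and let $\mathrm{Critic}^{(j)}$ use $\mathrm{Critic}^{(j-1)}$ for all inner calls. All outputs lie in $[-b,b]$.

Let $K_j$ be the supremum, over inputs, of the expected total number of critic calls in $\mathrm{Critic}^{(j)}$. Since $2be^{2b}\le1/(2H)$, Lemma 2 gives

$$K_j\le1+\gamma\Big(1+\frac1{2H}\Big)K_{j-1}\le1+\Big(1-\frac1{2H}\Big)K_{j-1}.$$

As $K_0=1$, we have $K_j\le2H$.

Run Critic and $\mathrm{Critic}^{(j)}$ with the same randomness. They agree unless the latter reaches depth $j$. That requires more than $j$ calls, so it has probability at most $2H/j$. Hence Critic terminates almost surely. By Fatou's lemma it makes at most $2H$ expected calls, and its expected work is $\mathcal O(H)$.

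Critic is therefore an estimator of some bounded function $f$. By Lemma 2, $\mathrm{Actor}(x,s)$ samples $\pi_{sf}(\cdot|x)$. Taking the mean of the critic and using (2),

$$f=c+\gamma P\int_0^1\pi_{sf}f\,ds=c+\gamma P\mathcal Vf.$$

So $f=Q^*$, and $\mathrm{Actor}(x,1)$ samples $\pi^*(\cdot|x)$.

In the finite-horizon version, $\mathrm{Critic}_h$ has range $h/(8H^2)\le b$. The same identity shows by induction on $h$ that its mean is the optimal Q-function. Finally, $K_h\le1+(1+\frac1{2H})K_{h-1}$ with $K_0=0$ gives $K_H\le2H$. ∎

**Proof of Proposition 10:**

*Variational representation.* We use Föllmer's formula (see Lehec 2013). If $W$ is a Brownian motion and $a$ is an adapted square-integrable drift, then the law $\nu$ of $W_1+\int_0^1a_r\,dr$ satisfies
$$\mathrm{KL}(\nu\|\mu)\le\tfrac12\,\mathbb E\int_0^1\|a_r\|^2dr.$$
If $f$ is convex with Lipschitz gradient, the feedback drift $\nabla_y\log\mathbb Ee^{-f(y+W_{1-r})}$ produces $\nu\propto e^{-f}\mu$ and attains equality.

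Fix $h$ and $x_0=x$. Let $\omega$ consist of the noises $w_t$ and independent $k$-dimensional Brownian motions $W^t$, for $t<h$. Let $\mathcal F_{t,r}$ be generated by the stages before $t$ and by $W^t$ up to time $r$. For an adapted drift $a$, put
$$\|a\|^2=\sum_t\mathbb E\int_0^1\|a_{t,r}\|^2dr,\qquad(\mathcal Ia)_t=\int_0^1a_{t,r}\,dr,\qquad\zeta_t=W^t_1.$$
Define

$$G(a;x)=\tfrac12\|a\|^2+\mathbb E\sum_{t<h}c(x_t,u_t),\qquad u=\zeta+\mathcal Ia.$$

Stability of $A$ bounds the linear part of $(x_0,u)\mapsto(x_t)_t$ in $\ell_2$, uniformly in $h$. So $G$ has a $C$-Lipschitz gradient. It is $1$-strongly convex in $a$, and $G-\|x\|^2/(2\kappa)$ is jointly convex. Consequently $\min_aG(a;x)$ is $\kappa^{-1}$-strongly convex in $x$ with a $C$-Lipschitz gradient.

Apply Föllmer's formula and (1) conditionally at each stage. Induction on $h$ gives $V_h(x)=\min_aG(a;x)$. At the unique minimizer, $u_t$ has conditional law $\pi_{h-t}(\cdot|x_t)$.

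The adjoint of $\mathcal I$ is $(\mathcal I^*g)_{t,r}=\mathbb E[g_t|\mathcal F_{t,r}]$. Put $\mathcal M=\mathcal I\mathcal I^*$. This operator acts on each stage separately and satisfies $0\preceq\mathcal M\preceq I$. With $p_h=0$, the first-order conditions are

$$\begin{aligned}p_t&=\nabla_xc(x_t,u_t)+A^\top p_{t+1},&\qquad a&=-\mathcal I^*g,\\ g_t&=\nabla_uc(x_t,u_t)+B^\top p_{t+1},&u&=\zeta-\mathcal Mg.\end{aligned}\tag{8}$$

Differentiating at the minimizer gives $\nabla V_h(x)=\mathbb Ep_0$. Since $G(0;x)\le ChX$ and $c(z)\ge\|z\|^2/(4\kappa)-\kappa S$,

$$|V_h(x)|+\sum_{t<h}\mathbb E\|(u_t,x_t,p_t,g_t)\|^2\le ChX.\tag{9}$$

*Dependence on the horizon.* Couple the solutions for horizons $h$ and $h+1$, and let $\delta$ denote their difference. Put
$$m_t=\mathbb E\langle\delta p_t,\delta x_t\rangle,\qquad e_t=\mathbb E\|(\delta x_t,\delta u_t)\|^2.$$
Then $m_0=0$, and (9) gives $|m_h|+\mathbb E\|\delta p_h\|^2\le ChX$. For $t<h$, the dynamics and (8) give

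$$m_t-m_{t+1}=\mathbb E\langle\delta\nabla c_t,(\delta x_t,\delta u_t)\rangle+\mathbb E\langle\delta g_t,(\mathcal M\delta g)_t\rangle\ge e_t/\kappa.\tag{10}$$

For $\theta\in[1-1/\kappa,1)$, let $\Sigma=\sum_{t<h}\theta^te_t$. Unrolling the recursion for $\delta p$ and using Young's convolution inequality yields

$$\sum_{t<h}\theta^t\,\mathbb E\|\delta p_t\|^2\le C(\Sigma+\theta^hhX),\tag{11}$$

with $C$ independent of $\theta$. Sum (10) with weights $\theta^t$, and apply Cauchy–Schwarz and (11):

$$\Sigma/\kappa\le(1-\theta)\sum_{t=1}^{h-1}\theta^{t-1}|m_t|+\theta^{h-1}|m_h|\le C(1-\theta)\Sigma+C\theta^hhX.$$

Fix $\theta=\theta(\kappa)$ close enough to $1$ to absorb the first term. Then (11) gives
$$\|\nabla V_{h+1}(x)-\nabla V_h(x)\|^2\le Ch\theta^hX.$$
Summing the norms over $h$ proves (a), the existence of $V_\infty$, and

$$\|\nabla V_h(x)-\nabla V_\infty(x)\|^2\le Ce^{-h/C}X.\tag{12}$$

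By dominated convergence, $V_{h+1}-V_h(0)\to\mathcal VQ_\infty$. Thus $V_{h+1}(0)-V_h(0)$ has a limit $\bar J$, and $\mathcal VQ_\infty=V_\infty+\bar J$. The optimal $T$-stage cost is $V_T(x)$ and $V_T(x)/T\to\bar J$, so $J^*\ge\bar J$. Telescoping (1) under $\pi^*$ gives $J(\pi^*)\le\bar J$. Hence $\bar J=J^*$.

*The policies.* By (a), the potential $\|u\|^2/2+sQ_h(x,u)$ is $1$-strongly convex with a $C$-Lipschitz gradient. Its minimizer $\bar u$ satisfies $\|\bar u\|^2\le CX$. Comparison with Gaussian integrals places the density between $e^{-C(k+\|u-\bar u\|^2)}$ and $e^{Ck-\|u-\bar u\|^2/2}$. This proves (b).

The log-Sobolev inequality for $1$-strongly log-concave measures gives
$$\mathrm{KL}(\pi_h\|\pi^*)\le\tfrac12\,\pi_h\|\nabla_uQ_h-\nabla_uQ_\infty\|^2.$$
By (b), $\pi_h\|u\|^2\le CX$. Together with (12), this proves (c). ∎

**Proof of Proposition 12:**

It suffices to estimate $V_h(x)$ with mean absolute error $\eta$ in work $(hX/\eta)^C$. Indeed, averaging over polynomially many successor states then estimates $Q_{h+1}$, and a median of $\mathcal O(\log(1/\delta))$ repetitions gives the required confidence. The case $Q_1=c$ is trivial.

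*A two-timescale iteration.* Regard $z=(u,x,p,g)$ as a function of the point $(t,\omega)$, with $\|z\|^2=\sum_t\mathbb E\|z_t\|^2$. Let $z^*$ be the optimal solution in (8). Define $\Phi$ by the simultaneous updates

$$\begin{aligned}u_t&\leftarrow\zeta_t-(\mathcal Mg)_t,\\x_t&\leftarrow Ax_{t-1}+Bu_{t-1}+w_{t-1}\qquad(x_0\leftarrow\text{the given state}),\\p_t&\leftarrow\nabla_xc(x_t,u_t)+A^\top p_{t+1},\\g_t&\leftarrow(1-\alpha)g_t+\alpha\big(\nabla_uc(x_t,u_t)+B^\top p_{t+1}\big).\end{aligned}$$

Then $\Phi z^*=z^*$. We construct a Lyapunov function for $\Phi$.

First freeze $g$ and consider the fast variables $y=(u,x,p)$. The matrix $A$ contracts by a factor $1-1/C$ in the equivalent norm $\|v\|_A^2=\sum_j\|A^jv\|^2$, and the same holds for $A^\top$. The fast updates are triangular. They therefore contract by some $\rho=\rho(\kappa)<1$ in the norm
$$|y|=\|p\|_{A^\top}+C'\|x\|_A+C''\|u\|,$$
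for suitable constants $1\ll C'\ll C''$. Their fixed point $Y(g)$ is $C$-Lipschitz in $g$.

At $y=Y(g)$, the slow update is $Tg=(1-\alpha)g+\alpha F(g)$. Here $F(g)$ is the pathwise gradient of the total cost at $u=\zeta-\mathcal Mg$. For some $L=L(\kappa)\ge1$,
$$\|F(g)-F(g')\|\le L\|\mathcal I^*(g-g')\|.$$
In the variable $a=-\mathcal I^*g$, the map $T$ is the gradient step $a\mapsto a-\alpha\nabla_aG$. For small $\alpha$ this contracts by $1-\alpha$. Hence $T$ contracts by $1-\alpha/2$ in the norm $\|g\|_*=\|\mathcal I^*g\|+\|g\|/(2L)$.

Put $e_g=\|g-g^*\|_*$ and $e_y=|y-Y(g)|$. One application of $\Phi$ moves $g$ by at most $C\alpha(e_g+e_y)$. So, for a constant $C_2$ independent of $\alpha$,

$$e_g^+\le(1-\alpha/2)e_g+C_2\alpha e_y,\qquad e_y^+\le\rho e_y+C_2\alpha(e_g+e_y).$$

Fix $\alpha=\alpha(\kappa)$ small. Then $\mathcal L(z)=e_g+e_y/(4C_2)$ satisfies $\mathcal L(\Phi z)\le(1-\alpha/4)\mathcal L(z)$. It is $C$-Lipschitz and lies within a factor $C$ of $\|z-z^*\|$.

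*Multilevel evaluation.* Given $(t,\omega)$, draw $r\sim\mathrm{Unif}[0,1]$. Form $\omega'$ by keeping the part of $\omega$ in $\mathcal F_{t,r}$ and resampling the rest. Then $\omega'$ has the same law as $\omega$, and $g_t(\omega')$ has conditional mean $(\mathcal Mg)_t(\omega)$.

Substituting $g_t(\omega')$ into $\Phi$ gives a random update $\phi[z]$ with mean $\Phi z$. It is a $C$-Lipschitz function of the values of $z$ at no more than four points: $(t,\omega')$, $(t,\omega)$ and $(t\pm1,\omega)$. Also, $\phi[0]$ does not depend on $\omega'$.

For an integer $M$, define $Z_0=0$ and

$$Z_n=\phi[0]+\sum_{l=1}^{n-1}\frac1{M^{n-l}}\sum_{i=1}^{M^{n-l}}\big(\phi^{l,i}[Z_l]-\phi^{l,i}[Z_{l-1}]\big).$$

The summands use independent resamplings, and each required value of $Z_l$ or $Z_{l-1}$ comes from an independent recursive call.

The number of calls satisfies $K_n\le1+4\sum_{l=1}^{n-1}M^{n-l}(K_l+K_{l-1})$, so $K_n\le(10M)^n$ by induction. Only finitely many Brownian values are needed. They can be generated on demand by Brownian-bridge sampling, with polynomial overhead.

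Let $\bar Z_n$ be the mean of $Z_n$ over its internal randomness. Put $b_n=\mathcal L(\bar Z_n)$ and $v_n^2=\mathbb E\|Z_n-\bar Z_n\|^2$. The means telescope to $\bar Z_n=\mathbb E\phi[Z_{n-1}]$, so $\|\bar Z_n-\Phi\bar Z_{n-1}\|\le Cv_{n-1}$. Together with the independence of the summands, this gives

$$b_n\le(1-\alpha/4)b_{n-1}+C_3v_{n-1},\qquad v_n^2\le C\sum_{l=1}^{n-1}M^{l-n}\big(b_l^2+v_l^2+b_{l-1}^2+v_{l-1}^2\big),$$

where we may take $C_3\ge1$. Let $\varrho=1-\alpha/8\ge1/2$. We show by induction that

$$b_n\le b_0\varrho^n,\qquad v_n\le\frac{\alpha}{8C_3}\,b_0\varrho^n.$$

The first bound follows directly from the first recursion. The second recursion gives $v_n^2\le Cb_0^2\varrho^{2n}\sum_{j\ge1}(4/M)^j$, which suffices for a large $M=M(\kappa)$. By (9), we conclude that

$$\mathbb E\|Z_n-z^*\|^2\le ChX\varrho^{2n}.$$

*The value.* At the optimum, $\|a\|^2=\langle g,\zeta-u\rangle$. Therefore $V_h(x)=\mathbb E\Psi(z^*)$, where

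$$\Psi(z)=\sum_{t<h}\big[c(x_t,u_t)+\tfrac12\langle g_t,\zeta_t-u_t\rangle\big].$$

By Cauchy–Schwarz and (9), $\mathbb E|\Psi(Z_n)-\Psi(z^*)|\le ChX\varrho^n$. The optimal solution follows the policies $\pi_{h-t}$. Hence (6), Lemma 11 and (8) bound its fourth moments, and thus the variance of $\Psi(z^*)$, by $(hX)^C$.

Take $n=\lceil C\log(hX/\eta)\rceil$ and average $\Psi(Z_n)$ over $(hX/\eta)^C$ independent paths. The mean absolute error is at most $\eta$, and the work is $(hX/\eta)^C$. ∎

## C Proof of Auxiliary Lemmas

**Proof of Lemma 1:**

The first equality in (2) follows from the definition of $\pi_Q$. The second follows from $\frac d{ds}\mathcal V(Q+s\Delta)=\pi_{Q+s\Delta}\Delta$.

For $\Delta=Q^*-Q$, the Bellman equation becomes
$$\Delta=(c+\gamma P\mathcal VQ-Q)+\gamma P\big(-\log\pi_Qe^{-\Delta}\big).$$
This is the Bellman equation of the shaped problem. Its optimal policy is proportional to $e^{-\Delta}\pi_Q$, and hence equals $\pi^*$.

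The same computations hold stage by stage in the finite-horizon regulator. There the critics are bounded below with quadratic growth and $\mu$ is Gaussian, so differentiation under the integral is valid. ∎

**Proof of Lemma 2:**

Given $u$, the Poisson generating function gives the acceptance probability
$$\mathbb E\Big(\frac{b-f(x,u)}{2b}\Big)^m=e^{-s(b+f(x,u))}\ge e^{-2b}.$$
This identifies the output law and bounds the expected number of rounds by $e^{2b}$. Each round makes at most $2b$ expected calls. ∎

**Proof of Lemma 3:**

Assume $D>2b$, since otherwise there is nothing to prove. We use the following theorem of Huber (2016). Given $K>1$, $\varepsilon\in(0,1)$ and a coin of unknown bias $p$ with $Kp\le1-\varepsilon$, one can generate an exact $Kp$-coin using at most $9.5K/\varepsilon$ expected flips.

One estimator call gives a coin of bias $(D-f)/(2D)$. Apply the theorem with $K=2D/(D+2b)$ and $\varepsilon=b/(D+2b)$, and take the complement. The new coin has bias $(f+2b)/(D+2b)$.

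Apply the theorem again with $K=(D+2b)/(4b)$ and $\varepsilon=1/4$. This gives a coin of bias $(f+2b)/(4b)$. Return $2b$ on heads and $-2b$ on tails. The mean is $f$, and the expected number of calls is at most $(19D/b)^2$. ∎

**Proof of Lemma 9:**

Put $q=Q-Q^*_\lambda\in[0,a]$, $\pi=\pi_Q$ and $K=\mathrm{KL}(\pi\|\pi_{Q^*_\lambda})$. Since $\pi_{Q^*_\lambda}\propto e^q\pi$ and $e^s\le1+s+s^2$ for $|s|\le1$,

$$K=\log\pi e^{q-\pi q}\le\mathrm{Var}_\pi(q).$$

The supersolution property and (1) give

$$q\ge\lambda P(\mathcal VQ-\mathcal VQ^*_\lambda)=\lambda P(\pi q+K)\ge\lambda P\pi q.$$

Let $\psi(s)=s(2a-s)$. On $[0,a]$ it is increasing and concave, with $\psi(0)=0$ and $\psi\le a^2$. Jensen's inequality yields

$$\psi(q)\ge\psi(\lambda P\pi q)\ge\lambda P\psi(\pi q)=\lambda P\big(\pi\psi(q)+\mathrm{Var}_\pi(q)\big)\ge\lambda P\big(\pi\psi(q)+K\big).$$

On the other hand, (1) shows that $q^+=\mathcal N_\lambda Q-Q^*_\lambda$ satisfies
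$$V^\pi_\lambda-\mathcal VQ^*_\lambda=\pi q^++K,\qquad q^+=\lambda P(\pi q^++K).$$
Iterating the two relations gives $0\le q^+\le\psi(q)\le a^2$. The bound on the value follows because $K\le a^2$. ∎

**Proof of Lemma 11:**

The bounds on $\Lambda_h$ follow from Proposition 10(a). Set $\Lambda_0=C_0S$ and $y=Ax+Bu$. Jensen's inequality gives
$$V_{h-1}(y)\le PV_{h-1}(x,u),\qquad\mathcal VQ_h(0)-V_{h-1}(0)\le\mu Q_h(0)-V_{h-1}(0)\le CS.$$
Combining these with $Q_h\le\mathcal VQ_h+\mathcal A_h$ and the lower bound on $c$, we obtain

$$\Lambda_{h-1}(y)+\frac{\|x\|^2+\|u\|^2}{4\kappa}\le\Lambda_h(x)+CS+\mathcal A_h(x,u).$$

This bounds $\|u\|^2$. Since $\|x\|^2\ge\Lambda_h(x)/C-S$, it also gives
$$\Lambda_{h-1}(y)\le(1-1/C)\Lambda_h(x)+CS+\mathcal A_h(x,u).$$

For $h\ge2$, we have $\|\nabla\Lambda_{h-1}\|^2\le C\Lambda_{h-1}$. Smoothness and Young's inequality then give, for any $\beta\in(0,1)$,
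$$\Lambda_{h-1}(y+w)\le(1+\beta)\Lambda_{h-1}(y)+C\|w\|^2/\beta.$$
A sufficiently small $\beta=\beta(\kappa)$ proves the claim. ∎

**Proof of Lemma 13:**

We use Theorem 1 of Andrieu et al. (2024). For a $C^2$ potential on $\mathbb R^k$ that is $1$-strongly convex with an $L$-Lipschitz gradient, random-walk Metropolis with increments $\mathcal N(0,(Lk)^{-1}I)$ has spectral gap at least an absolute constant times $1/(Lk)$.

Mollify $Q_h(x,\cdot)$ with a narrow Gaussian. This preserves convexity and the smoothness bound, and changes the function by at most $1$. The theorem applies to the resulting Gibbs measure, whose density is within a constant factor of $\nu=\pi_{s\hat Q_h}(\cdot|x)$.

For a symmetric proposal density $g$, the Metropolis Dirichlet form of $\nu$ is

$$\tfrac12\iint\min\{\nu(u),\nu(u')\}\,g(u,u')\,\big(f(u)-f(u')\big)^2\,du\,du'.$$

Both this form and the variance change by at most constant factors under a bounded change of density. The lazy chain for $\nu$ therefore has spectral gap at least $1/(Ck)$.

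By Proposition 10(b), the initial density is at most $e^{CX}\nu$. After $j$ steps, the total variation error is thus at most $e^{CX-j/(Ck)}$. ∎
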